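\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\MG}{\mathsf{MG}}

\title{A Closure Argument for Generalized Weighted Path Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Saito and Hirokawa, the monotonic generalized weighted path
order of two reduction triples is a reduction order, provided that arities are
bounded and the first triple has the weak subterm property. We give a short
self-contained proof. The terms below a given term form the least set closed
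under two rules, and one minimal counterexample then yields well-foundedness and
transitivity together. The argument extends to the reduction pair version, in
which the first triple is assumed to be simple with respect to a partial status.
\end{abstract}

\section{Introduction}

We give a direct proof of the main theorem on generalized weighted path orders
(GWPOs), due to Saito and Hirokawa~\cite[Theorem~2]{SH26a}: if arities are
bounded, the monotonic GWPO of reduction triples $A$ and $B$ is a reduction
order whenever $\sqsupseteq_A$ has the subterm property. Their full
article~\cite{SH26b} provides a route to it through the semantic path order
(SPO) of Kamin and L\'evy~\cite{KL80}. One shows that the SPO is a stable
well-founded order, that its monotonic version is a reduction order, and that
it simulates the GWPO \cite[Theorems~3.3, 3.7 and~3.33]{SH26b}. For the
reduction pair version~\cite[Theorem~9]{SH26a} the simulation fails,
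and~\cite[Section~4]{SH26b} appeals instead to a replay of the proof for the
weighted path order~\cite{YKS15,TSSY20}.

Proofs about path orders customarily have two separate halves. Transitivity is
shown by induction over three terms, going through the combinations of defining
clauses, and well-foundedness by Kruskal's theorem or by a nested induction;
see~\cite{BN98,Buc95}. We replace both halves, and the simulation, by one fact:
the terms below $s$ form the least set closed under two rules
(Lemma~\ref{lem:least}). Applied three times at a single minimal counterexample,
it shows that the GWPO is a well-founded order (Lemma~\ref{lem:order}). The fact
survives partial statuses, so the reduction pair theorem needs only an
additional treatment of non-strict steps.

Several ingredients come from earlier work. Merging $A$ and $B$ into one
comparison is the idea behind the simulations of Geser~\cite{Ges92} and of Saito
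and Hirokawa~\cite{SH23,SH26b}. Our closed sets are a variant of the
computability closure of Jouannaud and Okada, by which Blanqui~\cite{Bla06}
describes the recursive path order; there, transitivity is built in as a rule.
Step~1 of Lemma~\ref{lem:order} is Buchholz's argument~\cite{Buc95} (see
also~\cite{Gou01}), and closure under contexts is shown as by Borralleras,
Ferreira and Rubio~\cite{BFR00}. What we add is a closure description of the
GWPO that includes variables and partial statuses, and Step~2, which obtains
transitivity from the same counterexample.

\section{Reduction Orders}
\label{sec:ro}

Throughout, $\TT$ is the set of terms over a signature whose arities are at most
some number $N$. This covers the finite signatures of~\cite{SH26a}. The
\emph{arguments} of $t = f(t_1,\dots,t_n)$ are $t_1,\dots,t_n$, and $\bar t$ is
their list. A variable has no arguments. The size of $t$ is $|t|$.

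A relation on terms is \emph{stable} if it is closed under substitutions. A
stable well-founded strict order that is closed under contexts is a
\emph{reduction order}. An \emph{order pair} $({\sqsupseteq},{\sqsupset})$
consists of a preorder and a strict order with
${\sqsupseteq}\cdot{\sqsupset}\cdot{\sqsupseteq} \subseteq {\sqsupset}$, and it
is \emph{well-founded} if $\sqsupset$ is. We do not assume
${\sqsupset}\subseteq{\sqsupseteq}$. A \emph{reduction triple}
$A = ({\geqslant_A},{\sqsupseteq_A},{\sqsupset_A})$ consists of three stable
relations on $\TT$ such that $\geqslant_A$ is a preorder closed under contexts,
$({\sqsupseteq_A},{\sqsupset_A})$ is a well-founded order pair, and
$s \geqslant_A t$ implies $f(\dots,s,\dots) \sqsupseteq_A f(\dots,t,\dots)$. The
last condition is called \emph{harmony}.

Let $({\sqsupseteq_k},{\sqsupset_k})$ for $1 \leqslant k \leqslant L$ be pairs
of relations. An $L$-tuple $a$ \emph{decreases to $b$ at $k$} if
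$a_l \sqsupseteq_l b_l$ for all $l<k$ and $a_k \sqsupset_k b_k$. We allow
$k = L+1$, where the last condition is void. In the \emph{lexicographic product}
of the pairs, the weak relation asks for a decrease at some $k \leqslant L+1$,
and the strict relation for one at some $k \leqslant L$. For a pair
$({\geqslant},{>})$ on terms, the usual lexicographic extension
$({\geqslant^\lex},{>^\lex})$ to argument lists is the $N$-fold product, once
the lists are padded on the right with a new element $\bot$. Here
$\bot \geqslant \bot$, and $t \geqslant \bot$ and $t > \bot$ for all terms $t$.

\begin{definition}[\cite{SH26a}]
\label{def:gwpo}
Let $A$ and $B$ be reduction triples. Their GWPO $>$, with reflexive closure
$\geqslant$, is given by recursion on $|s|+|t|$. We have $s > t$ if
\begin{enumerate}[1.]
\item $s \sqsupset_A t$, or
\item $s \sqsupseteq_A t$ and
  \begin{enumerate}[a.]
  \item $s_i \geqslant t$ for some argument $s_i$ of $s$, or
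  \item neither $s$ nor $t$ is a variable, $s > t_j$ for every argument $t_j$
    of $t$, and\\
    (i)~$s \sqsupset_B t$, or
    (ii)~$s \sqsupseteq_B t$ and $\bar s >^\lex \bar t$.
  \end{enumerate}
\end{enumerate}
The \emph{monotonic} GWPO $>_\MG$ is
${\geqslant_A} \cap {\geqslant_B} \cap {>}$.
\end{definition}

Extending $({=},{>})$ instead of $({\geqslant},{>})$ gives the same $>^\lex$, as
one sees at the first strictly decreasing position.

\begin{theorem}[{\cite[Theorem~2]{SH26a}}]
\label{thm:order}
Suppose that arities are bounded, $A$ and $B$ are reduction triples, and
$s \sqsupseteq_A t$ whenever $t$ is a proper subterm of $s$. Then $>_\MG$ is a
reduction order.
\end{theorem}

We keep these assumptions for the rest of the section. About lexicographic
products we need one standard fact.

\begin{lemma}
\label{lem:lex}
A lexicographic product of finitely many well-founded order pairs is a
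well-founded order pair.
\end{lemma}
\begin{proof}
Every tuple decreases to itself at $L+1$, and decreases at $k$ and $k'$ compose
to a decrease at $\min\{k,k'\}$. In an infinite descending sequence only
finitely many steps can be decreases at $1$, so eventually the other coordinates
form such a sequence. This is impossible by induction on $L$.
\end{proof}

Let $B'$ be the well-founded order pair that is
$({\sqsupseteq_B},{\sqsupset_B})$ on non-variable terms, is $({=},\varnothing)$
on variables, and relates no terms of different kinds. We define
$({\succeq},{\succ})$ on \emph{all} terms by comparing $(s,s,\bar s)$ with
$(t,t,\bar t)$ in the lexicographic product of
$({\sqsupseteq_A},{\sqsupset_A})$, $B'$, and $N$ copies of $({\geqslant},{>})$.
Spelled out, $s \succ t$ means that
\begin{equation}
\label{eq:key}
\text{$s \sqsupset_A t$, or else $s \sqsupseteq_A t$, neither term is a
variable, and (i) or (ii) holds.}
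\end{equation}

\begin{definition}
\label{def:closed}
Let $s$ be a term. A set $X$ of terms is \emph{$s$-closed} if it contains
\begin{enumerate}[(C1)]
\item every $t$ such that $s_i \geqslant t$ for some argument $s_i$ of $s$, and
\item every $t$ such that $s \succ t$ and all arguments of $t$ lie in $X$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:least}
The set $D(s) = \{ t \mid s > t \}$ is the least $s$-closed set.
\end{lemma}
\begin{proof}
If $s_i \geqslant t$, then $s_i \sqsupset_A t$ or $s_i \sqsupseteq_A t$. Since
$s \sqsupseteq_A s_i$, case~1 or~2a gives $s > t$. So $D(s)$ satisfies (C1).
By~\eqref{eq:key}, it satisfies (C2) through case~1 or~2b.

Let $X$ be $s$-closed and $s > t$. We show $t \in X$ by induction on $t$. In
case~2a we use (C1). Otherwise $s \succ t$ and $s > t_j$ for all arguments
$t_j$; in case~1 the latter follows from $s \sqsupset_A t \sqsupseteq_A t_j$.
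So the induction hypothesis and (C2) apply.
\end{proof}

\begin{lemma}
\label{lem:order}
The relation $>$ is a well-founded strict order.
\end{lemma}
\begin{proof}
Call a set of terms \emph{tame} if it is downward closed under $\geqslant$ and
$>$ is transitive and well-founded on it. A descending sequence that starts in a
tame set stays there, so the union $W$ of all tame sets is tame. Let $W^+$ be
the set of terms whose arguments all lie in $W$. By Lemma~\ref{lem:lex}, $\succ$
is transitive and well-founded on $W^+$.

Suppose $W \neq \TT$. A term of least size outside $W$ lies in $W^+$, so
$W^+ \setminus W$ has a $\succ$-minimal element $s$.

\emph{Step 1: $D(s) \subseteq W$.}
The set $W$ satisfies (C1) because it is downward closed and contains the
arguments of $s$. It satisfies (C2) by the minimality of $s$. Now apply
Lemma~\ref{lem:least}.

\emph{Step 2: $s > t \geqslant u$ implies $s > u$.}
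By Lemma~\ref{lem:least} it suffices to show that
\[
X = \{ t \mid \text{$s > u$ for all $u$ with $t \geqslant u$} \}
\]
is $s$-closed. Note that $X \subseteq D(s) \subseteq W$. For (C1), if
$s_i \geqslant t \geqslant u$, then $s_i \geqslant u$ as $W$ is tame, and hence
$s > u$. For (C2), let $s \succ t$ and let the arguments of $t$ lie in $X$. Then
$s > t$. Moreover, $D(s)$ is $t$-closed:
\begin{itemize}
\item If $t_j \geqslant u$, then $u \in D(s)$ because $t_j \in X$.
\item If $t \succ u$ and the arguments of $u$ lie in $D(s)$, then
  $s,t,u \in W^+$. Hence $s \succ u$, and so $u \in D(s)$.
\end{itemize}
Lemma~\ref{lem:least} gives $D(t) \subseteq D(s)$, so $t \in X$.

By the two steps $W \cup \{s\}$ is tame, which contradicts $s \notin W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Lemma~\ref{lem:order}, $>_\MG$ is the intersection of a well-founded strict
order with two preorders, hence a well-founded strict order. The relations of
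$A$ and $B$ are stable. So, by induction on $|s|+|t|$, the case of
Definition~\ref{def:gwpo} that gives $s > t$ also gives $s\sigma > t\sigma$.
Thus $>_\MG$ is stable.

Finally let $s >_\MG t$, $u = f(\dots,s,\dots)$ and $v = f(\dots,t,\dots)$. Then
$u \geqslant_A v$ and $u \geqslant_B v$. Harmony and $\bar u >^\lex \bar v$ give
$u \succ v$. The arguments of $v$ lie in $D(u)$ by (C1), so $u > v$ by (C2).
Hence $>_\MG$ is closed under contexts.
\end{proof}

The proof did not use the simulation by an SPO, but Lemma~\ref{lem:least} also
recovers it. The SPO of an order pair is the relation of
Definition~\ref{def:gwpo} with $(\TT\times\TT,\varnothing)$ in place of
$({\sqsupseteq_A},{\sqsupset_A})$ and the given pair in place of
$({\sqsupseteq_B},{\sqsupset_B})$.

\begin{corollary}[{\cite[Theorem~6]{SH26a}}]
Under the assumptions of Theorem~\ref{thm:order}, $>$ is the SPO of the
lexicographic combination of $({\sqsupseteq_A},{\sqsupset_A})$ and
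$({\sqsupseteq_B},{\sqsupset_B})$. Hence their monotonic versions, obtained by
intersecting with ${\geqslant_A}\cap{\geqslant_B}$, coincide.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:least}, $s > t$ holds exactly if (C1) or (C2) puts $t$ into
$D(s)$. This is the recursion that defines the SPO, except that (C2) admits
variables. So it suffices to show that (C1) applies whenever $s \succ t$ and $s$
or $t$ is a variable. In that situation $s \sqsupset_A t$ by~\eqref{eq:key}. The
variable occurs in the other term, since otherwise substituting that term for it
would contradict the irreflexivity of $\sqsupset_A$. But $s$ is not a subterm of
$t$, as that would give $t \sqsupseteq_A s \sqsupset_A t$. So $t$ is a subterm
of some $s_i$, and $s_i \geqslant t$ by repeated use of (C1).
\end{proof}

\section{Reduction Pairs}
\label{sec:rp}

A well-founded order pair of stable relations on terms is a \emph{reduction
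pair} if its preorder is closed under contexts. A \emph{partial status} $\pi$
selects for each function symbol $f$ an increasing list $\pi(f)$ of its argument
positions. In this section the \emph{arguments} of $t = f(t_1,\dots,t_n)$ are
only the $t_i$ with $i \in \pi(f)$, and $\bar t$ is the list of these. The
preorder $\sqsupseteq_A$ is \emph{simple with respect to $\pi$} if
$t \sqsupseteq_A t_i$ for all terms $t$ and all their arguments $t_i$.

\begin{definition}[\cite{SH26a}]
\label{def:pair}
Let $A$ and $B$ be reduction triples and $\pi$ a partial status. The relations
$\geqslant$ and $>$ are now defined by simultaneous recursion. For $s > t$ we
keep the clauses of Definition~\ref{def:gwpo}, with the new meaning of arguments
and of $\geqslant$. For $s \geqslant t$ we take the same clauses, put
$\geqslant^\lex$ for $>^\lex$ in (ii), and add as case~2c that $s$ and $t$ are
the same variable. The relation $\geqslant_\MG$ is
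${\geqslant_A}\cap{\geqslant_B}\cap{\geqslant}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~9]{SH26a}}]
\label{thm:pair}
Suppose that arities are bounded, $A$ and $B$ are reduction triples, and
$\sqsupseteq_A$ is simple with respect to the partial status $\pi$. Then
$({\geqslant_\MG},{>})$ is a reduction pair.
\end{theorem}

We work under these assumptions and define $({\succeq},{\succ})$, $D(s)$ and
$s$-closed sets as before. Lemma~\ref{lem:least} and its proof hold word for
word. Comparing the clauses for the two relations, we see that
\begin{equation}
\label{eq:weak}
s \geqslant t \iff
\text{$s > t$, or else $s \succeq t$ and all arguments of $t$ lie in $D(s)$.}
\end{equation}
Indeed, cases~1 and~2a are shared with $>$, and unless $s \sqsupset_A t$ the
second alternative says precisely that case~2b or~2c applies. It follows by
induction that $\geqslant$ is reflexive: if $s_i \geqslant s_i$ for all
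arguments, then $s \succeq s$, and the arguments lie in $D(s)$ by (C1).

\begin{lemma}
\label{lem:pair}
The pair $({\geqslant},{>})$ is a well-founded order pair.
\end{lemma}
\begin{proof}
Now call a set \emph{tame} if it is downward closed under $\geqslant$ and
$({\geqslant},{>})$ is a well-founded order pair on it. Define $W$ and $W^+$ as
in Lemma~\ref{lem:order}. Again $W$ is tame, and $({\succeq},{\succ})$ is a
well-founded order pair on $W^+$. If $W \neq \TT$, then the set $M$ of
$\succ$-minimal elements of $W^+ \setminus W$ is non-empty. We obtain a
contradiction by showing that $W \cup M$ is tame. Let $s \in M$.

\emph{Step 1.}
As before, $W$ is $s$-closed, so $D(s) \subseteq W$. If $s \geqslant t$ and
$t \notin W$, then~\eqref{eq:weak} gives $t \in W^+$ and $s \succeq t$, so $t$
inherits minimality from $s$. Hence $W \cup M$ is downward closed, and $>$ is
well-founded on it.

\emph{Step 2.}
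Define $X \subseteq D(s)$ as in Lemma~\ref{lem:order}. We claim:
\begin{quote}
If $s \succeq t$, the arguments of $t$ lie in $X$, and $t \geqslant u$, then
$s \geqslant u$. If moreover $t > u$ or $s \succ t$, then $s > u$.
\end{quote}
The set $D(s)$ is $t$-closed for the same two reasons as before, since on $W^+$
we have ${\succeq}\cdot{\succ} \subseteq {\succ}$. So $D(t) \subseteq D(s)$,
which settles the case $t > u$. Otherwise, by~\eqref{eq:weak}, $t \succeq u$ and
the arguments of $u$ lie in $D(t) \subseteq D(s) \subseteq W$. Hence
$s \succeq u$, and $s \geqslant u$ by~\eqref{eq:weak}. If $s \succ t$, then
$s \succ u$, and $s > u$ by (C2). This proves the claim.

The set $X$ satisfies (C1) as before, and (C2) by the claim. So $D(s) = X$, that
is, $s > t \geqslant u$ implies $s > u$. If instead $s \geqslant t \geqslant u$
and not $s > t$, then the claim applies by~\eqref{eq:weak}. Altogether
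$s \geqslant t \geqslant u$ implies $s \geqslant u$, and it implies $s > u$ if
one of the two steps is strict. So $W \cup M$ is tame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By Lemma~\ref{lem:pair}, $\geqslant_\MG$ is a preorder contained in $\geqslant$,
so $({\geqslant_\MG},{>})$ is a well-founded order pair. Stability of
$\geqslant$ and $>$ follows by simultaneous induction on $|s|+|t|$:
substitutions preserve cases~1, 2a and~2b, and reflexivity covers case~2c. Hence
$\geqslant_\MG$ is stable as well.

Let $s \geqslant_\MG t$, $u = f(\dots,s,\dots)$ and $v = f(\dots,t,\dots)$. Then
$u \geqslant_A v$ and $u \geqslant_B v$, and $u_i \geqslant v_i$ for all
$i \in \pi(f)$. With harmony this gives $u \succeq v$, and the arguments of $v$
lie in $D(u)$ by (C1). So $u \geqslant v$ by~\eqref{eq:weak}, and
$\geqslant_\MG$ is closed under contexts.
\end{proof}

The example that rules out a simulation by SPOs shows why we admitted variables
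in (C2).

\begin{example}[{cf.~\cite[Example~14]{SH26a}}]
Let $\m{f}$ be unary with empty $\pi(\m{f})$, and let $A$ come from the
interpretation of $\m{f}(x)$ as $x+1$ on the natural numbers. Then
$\m{f}(x) > x$. An SPO with this status cannot derive the inequality, because it
reaches a variable from a non-variable term only through a selected argument.
In Lemma~\ref{lem:least} no exception arises: $\m{f}(x) \succ x$ holds and $x$
has no arguments, so (C2) applies.
\end{example}

\begin{thebibliography}{99}

\bibitem{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem{Bla06}
F.~Blanqui.
(HO)RPO revisited.
Research Report 5972, INRIA, 2006. arXiv:cs/0609037.

\bibitem{BFR00}
C.~Borralleras, M.~Ferreira, and A.~Rubio.
Complete monotonic semantic path orderings.
In \emph{Proc.\ 17th CADE}, LNCS 1831, pages 346--364, 2000.

\bibitem{Buc95}
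W.~Buchholz.
Proof-theoretic analysis of termination proofs.
\emph{Annals of Pure and Applied Logic}, 75:57--65, 1995.

\bibitem{Ges92}
A.~Geser.
On a monotonic semantic path ordering.
Ulmer Informatik-Berichte 92-13, Universit\"at Ulm, 1992.

\bibitem{Gou01}
J.~Goubault-Larrecq.
Well-founded recursive relations.
In \emph{Proc.\ 15th CSL}, LNCS 2142, 2001.

\bibitem{KL80}
S.~Kamin and J.-J.~L\'evy.
Two generalizations of the recursive path ordering.
Unpublished manuscript, University of Illinois, 1980.

\bibitem{SH23}
T.~Saito and N.~Hirokawa.
Weighted path orders are semantic path orders.
In \emph{Proc.\ 14th FroCoS}, 2023.

\bibitem{SH26a}
T.~Saito and N.~Hirokawa.
Unifying semantic path order and weighted path order.
arXiv:2605.29393, 2026.

\bibitem{SH26b}
T.~Saito and N.~Hirokawa.
Semantic path orders are generalized weighted path orders.
arXiv:2610.39536, 2026.

\bibitem{TSSY20}
R.~Thiemann, J.~Sch\"opf, C.~Sternagel, and A.~Yamada.
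Certifying the weighted path order.
In \emph{Proc.\ 5th FSCD}, LIPIcs 167, pages 4:1--4:20, 2020.

\bibitem{YKS15}
A.~Yamada, K.~Kusakari, and T.~Sakabe.
A unified ordering for termination proving.
\emph{Science of Computer Programming}, 111:110--134, 2015.

\end{thebibliography}

\end{document}
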